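\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\bm{I}}
\newcommand{\A}{\bm{A}}
\newcommand{\M}{\bm{M}}
\newcommand{\bb}{\bm{b}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\q}{\bm{q}}
\newcommand{\xlim}{\bm{x}^{\infty}}
\newcommand{\yup}{\overline{\bm{y}}}
\newcommand{\ylo}{\underline{\bm{y}}}

\title{The Expected Limit of Popularity-Based Recommendations:\\
a Short Proof, and the Role of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bressan, Leucci, Panconesi, Raghavan and Terolli (KDD 2016) study a market in which users copy past purchases of their neighbours, selected according to random weights. Their main theorem says that, if the expected weight of each purchase tends to zero, then the expected recommendations converge to an explicit limit. Their proof assumes that the weight of a purchase is uncorrelated with the product bought. Under the same assumption we prove the theorem in a few lines, by comparing upper and lower limits. We show that the assumption cannot simply be dropped, and that it can fail for uniform weights. Our argument covers uniform weights too, since it also applies when the weights depend only on who buys when and tend to zero almost surely.
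\end{abstract}

\section{Introduction}
A recommender system that relies on popularity feeds on its own output: what it suggests today is bought, and what is bought is suggested tomorrow. Where does this loop take the market, and does the outcome depend on how the market started?

Bressan et al.~\cite{BLPRT} answer with a model and a limit theorem. Informally, users sit at the nodes of a graph and take random turns at buying. The buyer either follows its own taste or copies one of the past purchases of a neighbour. Each past purchase has a weight, which is its chance of being the one copied. The theorem says that if \emph{the past fades away}, meaning that the expected weight of each fixed purchase tends to zero, then the expected recommendations converge. The limit is the fixed point of an explicit affine map $F$, and does not depend on the initial purchases. The proof uses one further assumption, which is not displayed in the statement: the weight of a purchase is \emph{uncorrelated} with the product bought.

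The main contribution of this paper is a much shorter proof of that theorem, under the same assumptions. The idea is to use the monotonicity of $F$ instead of estimating the distance from its fixed point. Apart from a vanishing contribution of the initial purchases, a user's expected recommendation is an average of earlier values of $F$, and averaging cannot raise an upper limit or lower a lower limit. The upper and lower limits $\yup$ and $\ylo$ of the expected recommendations therefore satisfy
\[
\yup\le F(\yup),\qquad \ylo\ge F(\ylo).
\]
These are linear inequalities, and solving them puts $\yup$ below the fixed point and $\ylo$ above it.

We also clarify the part played by the extra assumption. First, it can fail when users recommend a uniformly random past purchase, so the argument of~\cite{BLPRT} as written does not cover its leading example. Ours does: after conditioning, it applies to all weights that depend only on who buys when and that tend to zero almost surely. Second, if such weights are only required to tend to zero in expectation, the market can converge to the wrong limit. Thus the statement in~\cite{BLPRT} is false if it is read without the assumption made in its proof.

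We review earlier work in \S\ref{s:rw}, set up the model and state the theorem in \S\ref{s:model}, and give the two counterexamples in \S\ref{s:ind}. The proof of the theorem is in the appendix and uses only the definitions of \S\ref{s:model}.

\section{Related Work}\label{s:rw}
The model, the theorem and the formula for the limit are due to~\cite{BLPRT}, whose proof is the only earlier one we know. It starts with a matrix lemma and a recurrence for the expected recommendations. It then derives a second, matrix recurrence for the error, with a correction term for the initial purchases, and passes to absolute values. Finally, it shrinks a bound on the error by a constant factor along an inductively chosen sequence of times. We keep the first recurrence and the geometric series for the inverse matrix, and replace everything else by the two inequalities above. Our examples for a past that does not fade also follow~\cite{BLPRT}.

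The fixed point is the equilibrium of the opinion model of Friedkin and Johnsen~\cite{FJ}, which iterates $F$ with no memory or randomness. Stochastic relatives of that model are still being studied. In~\cite{SMS}, agents remember a finite window of binary opinions, and convergence follows from the spectral radius of a block companion matrix. In~\cite{RFC}, popularity feedback on a network is analysed as a finite Markov chain. Both approaches use bounded, time-homogeneous memory, which is not available here.

The tools we use are classical. That non-negative regular averages keep a sequence asymptotically between its lower and upper limits is the real case of Knopp's core theorem~\cite{Knopp}; we reprove it in one line. Fixed-point iterations that use outdated values go back to~\cite{CM,Baudet}. Comparing upper and lower limits is a standard device for monotone systems with delays, and so is conditioning on a random schedule. We claim only their application to this model, together with the counterexamples of \S\ref{s:ind}.

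\section{The Market Model}\label{s:model}
We recall the model of~\cite{BLPRT} and keep its notation.

\paragraph{Products and users.}
There are finitely many products, and users $1,\dots,n$. User $u$ has a buying rate $f_u\in(0,1)$, where $\sum_u f_u=1$, a distribution $B_u$ over the products, and a probability $\alpha_u\in[0,1)$ of taking advice. It starts with an arbitrary fixed list of $k_u\ge1$ purchases, dated $-k_u,\dots,-1$.

\paragraph{The graph.}
The users are the nodes of a directed graph, in which self-loops are allowed. An arc $vu$ has strength $w_{vu}\ge0$, and $w_{vu}=0$ if the arc is absent. If some arc enters $u$ then $\sum_v w_{vu}=1$; if none does, $\alpha_u=0$.

\paragraph{The purchasing process.}
One buyer is drawn at each time $t=1,2,\dots$, namely $u$ with probability $f_u$. With probability $1-\alpha_u$ the buyer samples a product from $B_u$. Otherwise it picks a user $v$ with probability $w_{vu}$ and buys what $v$ recommends. We call the sequence of buyers the \emph{schedule}.

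\paragraph{The weight of history.}
When consulted at time $t$, user $u$ recommends its purchase of date $i<t$ with probability $h_u^{t,i}$. Here $i$ ranges over $\{-k_u,\dots,-1\}\cup\{1,\dots,t-1\}$, and $h_u^{t,i}=0$ if $u$ did not buy at time $i$. These \emph{weights} are non-negative and satisfy $\sum_{i<t}h_u^{t,i}=1$. They may be random, but they are settled before step $t$, and the draws of step $t$ use fresh randomness. \emph{Uniform weights} treat all the past purchases of $u$ equally. \emph{Window weights} are uniform on its last $r$ purchases, for a fixed $r$, or on all of them while there are fewer than $r$.

\subsection{Analysis of the model}
Fix a product $p^*$, and let $\chi_u^i$ be the indicator that $u$ bought $p^*$ at date $i$. The probability that $u$ recommends $p^*$ at time $t$ is the random variable
\begin{equation}\label{eq:x}
x_u^t=\sum_{i<t}h_u^{t,i}\chi_u^i .
\end{equation}
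Write $\x^t=(x_u^t)_u$, $\bb=(B_u(p^*))_u$ and $\A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, and let $\M$ be the matrix with entries $M_{uv}=w_{vu}$. The map of the introduction is $F(\y)=(\I-\A)\bb+\A\M\y$.

Two kinds of hypothesis on the weights enter the theorem. The first is that old purchases are forgotten.

\begin{definition}
\emph{The past fades away} if $\E[h_u^{t,i}]\to0$ as $t\to\infty$, for all $u$ and $i$. It fades away \emph{almost surely} if $h_u^{t,i}\to0$ with probability one, for all $u$ and $i$.
\end{definition}

The second is that the weights pay no attention to the products. This can be made precise in two ways.

\begin{definition}
The weights are \emph{uncorrelated} if, for all $u$ and $1\le i<t$,
\begin{equation}\label{eq:unc}
\E[h_u^{t,i}\chi_u^i]=\E[h_u^{t,i}]\cdot\Pr(\chi_u^i=1\mid u\text{ buys at time }i).
\end{equation}
They are \emph{oblivious} if they are functions of the schedule and, possibly, of a random seed independent of the randomness used in the purchasing process.
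\end{definition}

Equation~\ref{eq:unc} is exactly the identity that the appendix of~\cite{BLPRT} assumes in order to obtain its first recurrence. Part~(a) below, together with the last sentence of the statement, is therefore Theorem~1 of~\cite{BLPRT} with its assumption made explicit. Part~(b) is an addition.

\begin{theorem}\label{thm:main}
Suppose that either
\begin{itemize}\itemsep0pt
\item[\textup{(a)}] the weights are uncorrelated and the past fades away, or
\item[\textup{(b)}] the weights are oblivious and the past fades away almost surely.
\end{itemize}
Then
\[
\lim_{t\to\infty}\E[\x^t]=\xlim:=(\I-\A\M)^{-1}(\I-\A)\bb .
\]
If the past does not fade away, $\E[\x^t]$ can have a different limit or no limit, even for weights that are both uncorrelated and oblivious.
\end{theorem}

The proof is in the appendix. For oblivious rules under which a purchase never gains weight as it ages, the two notions of fading agree.

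\begin{corollary}\label{cor}
Suppose that the weights are oblivious and that each $h_u^{t,i}$ is non-increasing in $t$. If the past fades away, then $\E[\x^t]\to\xlim$. In particular, $\E[\x^t]\to\xlim$ for uniform weights and for window weights.
\end{corollary}
\begin{proof}
A non-increasing sequence of non-negative random variables whose means tend to zero tends to zero almost surely, so Theorem~\ref{thm:main}(b) applies. Uniform and window weights are oblivious and non-increasing. They fade because, almost surely, every user buys infinitely often.
\end{proof}

\section{The Role of Independence}\label{s:ind}
One might expect oblivious weights to be uncorrelated. They need not be, because the schedule affects both the weight of a purchase and the advice that led to it.

One small market serves for both examples of this section. It has two users, each with rate $1/2$ and each with a self-loop as its only entering arc. Both take advice with probability $\alpha\in(0,1)$ and start with a single purchase, of $p^*$. We set $\bb=\bm0$, so that $\xlim=\bm0$. With uniform weights this is an instance of the ``basic scenario'' of~\cite{BLPRT}.

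\begin{fact}
In this market, uniform weights violate Equation~\ref{eq:unc}.
\end{fact}
\begin{proof}
Condition on $u$ buying at time $2$. With probability $1/2$ it did not buy at time $1$; then $h_u^{3,2}=1/2$, and $\chi_u^2=1$ with probability $\alpha$. Otherwise $h_u^{3,2}=1/3$, and $\chi_u^2=1$ with probability $\alpha(1+\alpha)/2$. The conditional covariance of $h_u^{3,2}$ and $\chi_u^2$ is thus
\[
\frac14\Big(\frac12-\frac13\Big)\Big(\alpha-\frac{\alpha(1+\alpha)}2\Big)=\frac{\alpha(1-\alpha)}{48}>0,
\]
whereas Equation~\ref{eq:unc} says that it is zero.
\end{proof}

By Corollary~\ref{cor}, this correlation does no harm in the limit. With other weights it does. The next fact shows that neither ``uncorrelated'' in (a) nor ``almost surely'' in (b) can be deleted.

\begin{fact}
In this market there are oblivious weights for which the past fades away and yet $\E[x_u^t]\to\alpha\ne x_u^\infty$ for both users $u$.
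\end{fact}
\begin{proof}
Number the purchases of $u$ at positive times $1,2,\dots$, and let $N_t$ count those made before time $t$. Let $R_t$ be the event that $N_t\in\{0,1,2,4,8,\dots\}$. On $R_t$, give all the weight to the initial purchase. Otherwise $2^j<N_t<2^{j+1}$ for some $j$, and we give all the weight to purchase number $2^j+1$. These weights are oblivious.

The variable $N_t$ is binomial with parameters $t-1$ and $1/2$, so it takes each value with probability $O(t^{-1/2})$. Hence the expected weight of the initial purchase is $\Pr(R_t)=O(t^{-1/2}\log t)$. A purchase of date $i\ge1$ has number at most $i$, so it has positive weight only if $N_t<2i$, and the probability of this tends to zero. Thus the past fades away.

Purchase number $2^j+1$ is made when the count is $2^j$, that is, while $u$ recommends its initial purchase $p^*$ to itself. Given the schedule, this purchase is therefore $p^*$ with probability $\alpha$. It follows that $\E[x_u^t]=\Pr(R_t)+\alpha\,(1-\Pr(R_t))\to\alpha$.
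\end{proof}

\appendix
\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:main}}
Inequalities and limits of vectors are taken entry by entry. The matrix $\A\M$ is non-negative with row sums at most $\max_u\alpha_u<1$, so $(\I-\A\M)^{-1}=\sum_{k\ge0}(\A\M)^k$ exists and is non-negative.

\medskip\noindent\textsc{Convergence under (a).}
For $t\ge1$ put $\y^t=\E[\x^t]$ and
\begin{equation}\label{eq:q}
\q^t=(\I-\A)\bb+\A\M\y^t ,
\end{equation}
and for $i<0$ let $q_u^i$ be the constant $\chi_u^i$. All these numbers lie in $[0,1]$. The buyer at time $t$ is independent of $\x^t$, so the purchasing rule gives $q_u^t=\Pr(\chi_u^t=1\mid u\text{ buys at time }t)$. By Equations~\ref{eq:x} and~\ref{eq:unc},
\begin{equation}\label{eq:avg}
y_u^t=\sum_{i<t}\E[h_u^{t,i}]\,q_u^i .
\end{equation}

The coefficients in Equation~\ref{eq:avg} are non-negative and sum to one. For fixed $T$, the finitely many with $i\le T$ tend to zero as $t\to\infty$, and hence
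\[
\inf_{i>T}q_u^i-o(1)\;\le\;y_u^t\;\le\;\sup_{i>T}q_u^i+o(1).
\]
Write $\yup=\limsup_t\y^t$ and $\ylo=\liminf_t\y^t$. Letting $t\to\infty$ and then $T\to\infty$, and using Equation~\ref{eq:q} with $\A\M\ge0$, we get
\[
\yup\le\limsup_t\q^t\le(\I-\A)\bb+\A\M\yup,
\qquad
\ylo\ge\liminf_t\q^t\ge(\I-\A)\bb+\A\M\ylo .
\]
That is,
\[
(\I-\A\M)\,\yup\;\le\;(\I-\A)\bb\;\le\;(\I-\A\M)\,\ylo .
\]
Multiplying by the non-negative matrix $(\I-\A\M)^{-1}$ gives $\yup\le\xlim\le\ylo$, so $\y^t\to\xlim$.

\medskip\noindent\textsc{Convergence under (b).}
Let $\sigma$ be the schedule together with the seed, if any. Put $\y^t=\E[\x^t\mid\sigma]$ and define $\q^t$ by Equation~\ref{eq:q}. Given $\sigma$ the weights are constants, and the randomness that selects the products is unaffected. So $\E[\chi_u^i\mid\sigma]=q_u^i$ if $u$ buys at date $i$, while $h_u^{t,i}=0$ if it does not. Equation~\ref{eq:avg} therefore holds with coefficients $h_u^{t,i}$. For almost every $\sigma$ all of these tend to zero, and the argument following Equation~\ref{eq:avg} gives $\E[\x^t\mid\sigma]\to\xlim$. By bounded convergence, $\E[\x^t]\to\xlim$.

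\medskip\noindent\textsc{Failure without fading.}
Take $\bb=\bm0$, so that $\xlim=\bm0$, and start every user with $p^*$ at date $-1$ and another product at date $-2$. If all the weight stays on date $-1$, then $\x^t=\bm1$ for every $t$. If it alternates between dates $-1$ and $-2$, then $\x^t$ alternates between $\bm1$ and $\bm0$. In both cases the weights are deterministic and vanish at positive dates, so they are oblivious and uncorrelated. \qed

\end{document}
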